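\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hi}{H_{\mathrm{idx}}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Hop}{\mathrm{Hop}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Depth Cannot Replace Full Attention\\
(Or: How Many Dense Layers Must a Hybrid Keep?)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding recently separated full attention from $L$ layers of Top-$k$ sparse
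attention on $n$ tokens. That separation disappears once $k^{L-1}\ge n$.
We prove unconditional average-case separations that survive polynomial
depth, for causal models whose tokens carry many bits.

First, take one softmax layer of model dimension $n$ on random inputs.
A sparse network with arbitrary scores and updates, one indexer per layer,
and cache entries of comparable size needs $Lk=\tilde\Omega(n)$ to
approximate it within a small constant relative error. This is tight. With
indexers of the form used in DeepSeek Sparse Attention, and at every
polynomial head dimension, the network must match either the arithmetic or
the memory traffic of the dense layer, up to logarithmic factors.

Second, we give an $r$-hop task that $r$ full layers solve exactly, and on
which a hybrid with $r-1$ full layers and polynomially many sparse layers
succeeds with exponentially small probability. For indexers and depth of
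polylogarithmic size, the hierarchy holds at polylogarithmic width and
$k=n/\polylog n$. Third, we obtain accuracy at most
$\frac12+2^{-n^{\Omega(1)}}$ on a Boolean task at polynomial depth.

The proofs treat the key--value cache as a data structure. They combine the
richness method with Gaussian concentration, a sharper form of the
Chen--Peng--Wu induction, and an analytic continuation argument for Top-$k$
selection.
\end{abstract}

\section{Introduction}

In DeepSeek Sparse Attention (DSA)~\cite{dsa}, a cheap indexer picks $k$ of
the $n$ earlier tokens, and attention runs on those tokens alone.
Ding~\cite{ding} proved that this has a price. Andreev's function, which two
layers of full attention compute, is hard on average for $L$ narrow sparse
layers when $k^{L-1}$ is polynomially smaller than $n$. The same paper shows
that the function becomes easy as soon as $k^{L-1}\ge n$. With $k=2048$ and a
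million tokens, a third layer removes the separation.

Deployed models have dozens of layers, and hybrids keep a few dense ones.
Accordingly, the first two open problems of~\cite{ding} ask for lower bounds
when $L\ge4$ and $k^2\gg n$, and for the exact number of full layers needed
on multi-hop tasks. Both are parts of one question.
\begin{center}
\emph{Can extra sparse layers stand in for full attention,\\
and if not, how many full layers does a model need?}
\end{center}

\paragraph{From receptive fields to routing.}
On one-bit tokens, deep sparse networks simulate threshold circuits for which
no lower bounds are known~\cite{ding}. We use two further features of
decoders: they are causal, and their layers act on vectors. Causality means
that the cache is complete before the query arrives. The query then affects
what is read only through the sets that its indexers select. If there are
far fewer possible selections than queries, one small piece of the cache has
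to serve a huge number of queries. The logarithm of the number of selections
grows \emph{additively} with depth, and so does the amount read. This is why
our bounds involve $Lk$ in place of $k^L$.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=1.5em,itemsep=4pt]
\item \textbf{One dense layer against any number of sparse layers
(Theorem~\ref{thm:layer}).}
The hard function is softmax attention itself, with $H$ heads of dimension
$d$, the usual scaling, and random inputs. To reach a small constant relative
error, a sparse network needs $2^{\Omega(Hd)}$ possible selections or must
read $\Omega(nd)$ bits. When $Hd\ge n$, this gives the tight trade-off
$Lk=\tilde\Theta(n)$. At $k=n^{0.6}$, for example, one dense layer costs
$\tilde\Theta(n^{0.4})$ sparse layers.

\item \textbf{An exact hierarchy for hybrids (Theorem~\ref{thm:hop}).}
We replace table lookup by polynomial evaluation and iterate it $r$ times.
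The resulting task needs exactly $r$ full layers, even with polynomially many
sparse and recurrent layers placed anywhere in the network. For models with
only full layers, the same theorem improves the depth-$L$ width bound
of~\cite{cpw} from $n^{2^{-4L}}$ to $n^{\Omega(1/L^2)}$.

\item \textbf{A Top-$k$ Extrapolation Lemma (Lemma~\ref{lem:extra}).}
A single selection can reveal a one-bit answer, so counting selections says
nothing about Boolean tasks. We show that if a sparse network has tiny
advantage when most of its cache is deleted at random, then it has small
advantage with the whole cache. This gives exponentially small advantage on
a Boolean task at polynomial depth (Theorem~\ref{thm:bool}).
\end{itemize}

\paragraph{Scope.}
These results answer the two questions above for causal models on multi-bit
tokens. They do not cover one-bit tokens or bidirectional attention, where
Ding's theorem applies and the questions remain open. Against
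\emph{arbitrary} indexers, our bound on $Lk$ is at most the length of the
query, so polynomial $k$ requires polynomial width. Against low-dimensional
indexers, we reach $k=n/\polylog n$ at polylogarithmic width. The constants
are not meant to be meaningful at the sizes of deployed models.

\subsection{Implications for Long-Context Architectures}

DSA aims to save arithmetic by using a small indexer, and to save memory
traffic by using a small $k$. Corollary~\ref{cor:layer}(b) shows that a
network imitating a dense layer on random inputs cannot have both savings,
beyond logarithmic factors. This holds however many layers it spends on
reorganizing its cache. Larger savings must come from structure in the data.
Theorem~\ref{thm:hop} adds that the number of dense layers is a resource of
its own: there are tasks on which losing one of them cannot be repaired by
polynomially many efficient layers.

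\subsection{Related Work}

\paragraph{Lower bounds for Transformers.}
Our sparse layers are those of Ding~\cite{ding}. Chen, Peng, and
Wu~\cite{cpw} proved the first unconditional lower bound for multi-layer
decoders, which applies up to depth about $\log\log n$. Ye et al.~\cite{ye}
extended it to hybrids with $L-1$ full layers, each followed by $2^{3L^2}$
recurrent layers, at width $n^{2^{-4L-2}}$. They also treat a single
block-sparse layer. Eitan, Yehudai, and Maron~\cite{eym} prove a lower bound
for one attention layer surrounded by recurrent layers. These hybrid bounds
use table lookups, which a Top-$1$ layer can perform, so they do not extend
to sparse layers.

\paragraph{Approximating attention.}
Running-time lower bounds for attention~\cite{as,hav} assume the Strong
Exponential Time Hypothesis. They do not constrain DSA, whose indexer already
takes quadratic time. Memory lower bounds~\cite{ho,stream} concern a single
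summary of the context, whereas a sparse network keeps the whole cache and
reads a different part for each query. Weller et al.~\cite{weller} study how
the embedding dimension limits the Top-$k$ sets of a retriever, which is the
phenomenon behind Lemma~\ref{lem:routing}(b). Section~\ref{sec:lineage}
describes what we take from the theory of data structures.

\section{Formal Model and Main Results}

Logarithms are base $2$, and all maps are measurable. The notation
$\tilde\Omega,\tilde\Theta$ hides factors $\polylog n$.

\subsection{Hybrids of Sparse, Recurrent, and Full Layers}

\begin{definition}[Hybrid Transformer]\label{def:model}
The input is a \emph{context} $z=(z_1,\dots,z_n)$ followed by one
\emph{query} token $z_{n+1}$. Position $t$ starts in a state $h_t$ that is an
arbitrary function of $t$ and $z_t$. Context positions have states in
$\{0,1\}^B$. The state of the query position is unrestricted. Each layer
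replaces every $h_t$ by a new state $h'_t$ in one of three ways.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item \emph{Sparse.} Each of $\Hi$ indexers gives every $j\le t$ a real score
$\phi_{t,j}(h_t,h_j)$ and selects the best $\min(k,t)$ positions, breaking
ties by a fixed order. Here $k\le n$. If $S_t$ is the union of the selected
sets, then $h'_t=\psi_t(h_t,\{(j,h_j):j\in S_t\})$.
\item \emph{Recurrent.} A bit string of fixed length evolves by
$\nu_t=\chi_t(\nu_{t-1},h_t)$ from a fixed $\nu_0$, and
$h'_t=\psi_t(h_t,\nu_{t-1})$.
\item \emph{Full.} Position $t$ scans $j=1,\dots,t$ with a $B$-bit accumulator
$\nu_{t,j}=\chi_{t,j}(\nu_{t,j-1},h_t,h_j)$, starting from a fixed
$\nu_{t,0}$, and $h'_t=\psi_t(h_t,\nu_{t,t})$.
\end{enumerate}
The maps $\phi,\chi,\psi$ are arbitrary and may differ between layers and
indexers. The output is an arbitrary function of the final query state. We
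write $L$ for the number of sparse layers. A \emph{Sparse Transformer} has
only sparse layers.
\end{definition}

Type (b) covers linear attention and state-space layers. Type (c) covers
finite-precision softmax attention, with the accumulator holding the
numerators and denominators of all heads.

An indexer is a \emph{Lightning Indexer of dimension $D$} if its scores at
the query position have the DSA form
\[
\sum_{a=1}^{A}w_a\operatorname{ReLU}(\langle x_a,y_j\rangle),
\qquad x_a,y_j\in\R^{D/A}.
\]
Here $w_a\in\R$ and $x_a$ are arbitrary functions of the query state, and
$y_j$ is an arbitrary function of $(j,h_j)$. Their precision is unlimited.
Plain inner-product scores have this form with $A=2$.

\begin{definition}[Routing Capacity and Read Volume]
The \emph{route} of an input lists, for each indexer of each sparse layer,
the set of the $k$ context positions that the query position ranks highest.
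The \emph{routing capacity} $\kappa$ is the least number such that every
fixed context has at most $2^\kappa$ routes as the query varies. The
\emph{read volume} is
\[
R=L\Hi k\,(B+\lceil\log n\rceil)
+(\text{sum of the state lengths of the recurrent layers}).
\]
\end{definition}

\begin{lemma}[Routing Bounds]\label{lem:routing}
\textup{(a)} Always $\kappa\le L\Hi k\log n$.
\textup{(b)} If $n\ge5$ and all indexers are Lightning Indexers of dimension
at most $D$, then $\kappa\le5L\Hi D\log n$, for every $k$.
\end{lemma}

\begin{remark}[Preprocessing and Chain of Thought]
Our proofs use only one fact about the context states: each is a $B$-bit
function of its prefix. They therefore allow unlimited causal preprocessing.
They also cover chain of thought. The query position can simulate the
generated positions, so $T$ decoding steps count as $T$ copies of each layer.
\end{remark}

\subsection{Approximating One Attention Layer}

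\begin{definition}[Random Attention Layer]
Context token $j$ consists of a key $\xi_j$, uniform in $\{\pm1\}^d$, and a
value $v_j\sim\mathcal N(0,I_d)$. The query token is
$\mathbf q=(q_1,\dots,q_H)$ with $q_i\sim\mathcal N(0,I_d)$. All of these are
independent. The target $\Att(\mathbf q)\in\R^{Hd}$ concatenates the vectors
\[
\Att(q_i)=\frac{\sum_{j=1}^n e^{\langle q_i,\xi_j\rangle/\sqrt d}\,v_j}
{\sum_{j=1}^n e^{\langle q_i,\xi_j\rangle/\sqrt d}},\qquad i\in[H].
\]
\end{definition}

This is one softmax layer whose heads share their keys and values.

\begin{theorem}[Depth-Independent Lower Bound]\label{thm:layer}
For every $C\ge1$ there are $c>0$ and $d_0$ with the following property.
Let $d\ge d_0$, $d\le n\le d^C$, and $1\le H\le n/2$. If a Hybrid Transformer
$g$ without full layers satisfies
\[
\Pr\Big[\|g(z,\mathbf q)-\Att(\mathbf q)\|_2\le
c\,\|\Att(\mathbf q)\|_2\Big]\ge0.01,
\]
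then $\kappa>cHd$ or $R>cnd$.
\end{theorem}

Lemma~\ref{lem:routing} immediately gives the following.

\begin{corollary}[Cost of Removing a Dense Layer]\label{cor:layer}
Let $g$ be a Sparse Transformer satisfying the hypothesis of
Theorem~\ref{thm:layer}.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item We have $L\Hi k=\Omega\big(\min\{Hd/\log n,\ nd/(B+\log n)\}\big)$.
If $Hd\ge n$ and $B\le d\polylog n$, this is $\tilde\Omega(n)$.
\item With Lightning Indexers of dimension $D$, either
$nL\Hi D=\Omega(nHd/\log n)$ or $R=\Omega(nd)$.
\end{enumerate}
\end{corollary}

The bound $\tilde\Omega(n)$ is tight, since $Lk\ge n$ suffices with $\Hi=1$
and $B=O(d\log n)$ (Appendix~\ref{app}). In part (b), $nL\Hi D$ is the number
of multiplications in the indexers' inner products for one query. The dense
layer itself uses $O(nHd)$ multiplications and reads $O(nd)$ numbers.

\subsection{Multi-Hop Evaluation and the Hybrid Hierarchy}

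\begin{definition}[$r$-Hop Evaluation]\label{def:hop}
Let $r\ge1$, and let $N,W\ge64r$ be powers of two. Put
\[
K_j=W^{r-j},\qquad m_1=N,\qquad m_{j+1}=m_jK_jW,\qquad n=m_1+\dots+m_r.
\]
Let $P\ge n^6$ be prime, $\F=\F_P$, and $p=\log P$. Let $\mathcal F_j$ be the
space of polynomials over $\F$ in the variables
$(u_1,a_1,u_2,\dots,a_{j-1},u_j)$ with degree less than $N$ in $u_1$, less
than $W$ in each other $u_i$, and less than $K_i$ in $a_i$. Its dimension is
$m_j$.

The context lists the coefficients of $f_r,f_{r-1},\dots,f_1$ in this order,
one per token, where $f_j\in\mathcal F_j$. The tokens of $f_j$ form
\emph{block $j$}. The query is $u\in\F^r$. Define
\[
x_j=(u_1,a_1,\dots,a_{j-1},u_j),\qquad a_j=f_j(x_j),\qquad \Hop_r(f,u)=a_r.
\]
\end{definition}

We will use that $m_r=NW^{(r-1)(r+2)/2}$ and $m_r\le n\le2m_r$. In particular,
$n\ge NW^{r-1}\ge64^r$ and $p\ge36r$.

\begin{proposition}[Full Attention Upper Bounds]\label{prop:upper}
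An $r$-layer causal softmax Transformer with arbitrary position-wise maps and
head dimension $O(\log n)$ computes $\Hop_r$ on all inputs, using either
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item one head and $O(p\log n)$-bit precision, so that $B=O(p\log^2n)$; or
\item $O(p\log n)$ heads and $O(\log n\log p)$-bit precision.
\end{enumerate}
\end{proposition}

\begin{theorem}[Hybrid Hierarchy]\label{thm:hop}
Let $g$ be a Hybrid Transformer with fewer than $r$ full layers and
$B\le Wp/(16r^2)$. For uniformly random $(f,u)$,
\[
\Pr\big[g(f,u)=\Hop_r(f,u)\big]\le
2^{\kappa-p/(32rW^{r-1})}+2^{R-Np/(16r)}.
\]
\end{theorem}

For brevity, we state the consequences for networks without recurrent layers.

\begin{corollary}[Three Regimes]\label{cor:hop}
Consider networks with fewer than $r$ full layers.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item \emph{Arbitrary indexers.} Fix $r$ and $0<\varepsilon<\beta\le1$. There
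are instances with $p=\Theta(n^\beta)$ on which every network with
$L\Hi k\le n^{\beta-\varepsilon}$ and $B\le p\,n^{\varepsilon/(3r^2)}$
succeeds with probability $2^{-n^{\Omega(1)}}$.
\item \emph{Lightning Indexers.} Fix $r$ and $c\ge3$. There are instances with
$p=\polylog n$ on which every network with $L\Hi D\le\log^cn$,
$B\le p\log^cn$, and $k\le n/\log^{c(r^2+2)}n$ succeeds with probability
$n^{-\omega(1)}$.
\item \emph{Only full layers.} If $N=W$ and $P\le2n^6$, then every network
that is correct on all inputs has $B>(n/2)^{2/(r(r+1))}$, while $r$ layers
suffice with $B=O(\log^3n)$. So the depth hierarchy at polylogarithmic width
is strict up to depth $\Omega(\sqrt{\log n/\log\log n})$.
\end{enumerate}
\end{corollary}

\subsection{One-Bit Answers}

Take $r=1$, so that the context is a univariate polynomial $f$ of degree less
than $n$. Let $\Bit(f,u)$ be the parity of $f(u)\in\{0,\dots,P-1\}$. One full
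layer computes it by Proposition~\ref{prop:upper}.

\begin{theorem}[Boolean Lower Bound]\label{thm:bool}
There are absolute constants $C,c>0$ with the following property. Let $g$ be
a Sparse Transformer with $L\ge1$ layers and Boolean output, and let
$\rho\ge1$ satisfy $B+\lceil\log(nL+1)\rceil\le\rho p$. For uniformly random
$(f,u)$,
\[
\Pr\big[g(f,u)=\Bit(f,u)\big]\le
\frac12+(CL\rho)^{L\Hi k}\,2^{-c\min\{p,\,n/\rho\}/(L\rho)}.
\]
\end{theorem}

For example, fix $0<\varepsilon<\beta\le1$, and let $p=\Theta(n^\beta)$ and
$B\le p\polylog n$. If $\Hi k\le n^{\beta-\varepsilon}$ and
$L\le n^{\varepsilon/3}$, the accuracy is at most
$\frac12+2^{-n^{\beta-\varepsilon}}$ for large $n$.

\section{Technical Overview}

\subsection{High-Level Proof Intuition}

\paragraph{Step 1: Replace the efficient layers by an excerpt.}
The query position learns at most $R$ bits from the sparse and recurrent
layers. Call these bits the excerpt. A context has at most $2^\kappa$
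excerpts, so a successful network has one excerpt that works for about a
$2^{-\kappa}$ fraction of the queries. We show that a fixed string is so
unlikely to do this that a union bound over all $2^R$ strings applies.

\paragraph{Step 2: Many queries determine much of the context.}
For softmax attention, each query defines a vector of $n$ weights. We show
that even an exponentially small set of typical queries has weight vectors
that robustly span $n/2$ dimensions. Their outputs reveal $\Omega(nd)$ bits
about the values, which is more than an excerpt holds.

\paragraph{Step 3: A full layer advances one hop.}
For hybrids, we find a grid of queries that share an excerpt, and then freeze
one full layer at a time. Two things could reveal $f_{j+1}$ too early. The
first is the cache of block $j$, but that block does not see $u_{j+1}$ and
cannot store answers for all $W$ of its values. The second is the $j$-th scan
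of the query position, but that scan passes block $j+1$ before $a_j$ is known.
The choice $K_j=W^{r-j}$ makes each source a factor $\Omega(r)$ too small.

\paragraph{Step 4: Extrapolate from a thinned cache.}
For Boolean answers, delete each cache entry with probability $x$. The
correlation with the target is a polynomial in $x$. It is tiny near $x=1$,
where little of the cache survives. An indexer stops after finding $k$
survivors, and this bounds the polynomial inside the complex unit disc. The
maximum principle then bounds its value at $x=0$.

\subsection{Relationship to Classical Techniques}\label{sec:lineage}

Step 1 is the richness method of Miltersen, Nisan, Safra, and
Wigderson~\cite{mnsw}, in a form that tolerates nondeterministically chosen
probes~\cite{yin,wy}. Given that step, the case $r=1$ of
Theorem~\ref{thm:hop} is essentially the classical lower bound for polynomial
evaluation~\cite{milt,yin,larsen}.

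Step 3 follows the indistinguishable-decomposition induction of~\cite{cpw},
including its key observation that the next message does not depend on the
block just chosen. We make two changes. Each function takes the whole history
as its argument, as in tree pointer jumping~\cite{vw}, which removes the doubly
exponential growth of the parameters. Polynomials replace tables, which lets
us choose the grid after the excerpt.

Step 4 starts from cell sampling~\cite{ptw,larsen}. Larsen, Weinstein, and
Yu~\cite{lwy} used Chebyshev polynomials to overcome a related difficulty with
Boolean answers. The analytic estimate we use is of the kind found
in~\cite{bek} and in lossy population recovery~\cite{ms}.

\section{The Excerpt Framework}

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
By causality, fixing the context fixes all context states in all layers. It
suffices to count the sets available to one indexer over all query states,
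and to multiply over the $L\Hi$ indexers. Part (a) follows from
$\binom nk\le n^k$.

For (b), recall that $M$ linear forms on $\R^D$ have at most $(2M+1)^D$ sign
patterns in $\{-,0,+\}^M$. Indeed, the maximum number satisfies
$F(M,D)\le F(M-1,D)+2F(M-1,D-1)$. Absorb $|w_a|$ into $x_a$, so that
$w_a=\pm1$. There are at most $2^D$ choices of these signs, and at most
$(2n+1)^D$ sign patterns of the numbers $\langle x_a,y_j\rangle$. Given both,
each score is a linear form in $(x_1,\dots,x_A)\in\R^D$. The signs of the
$\binom n2$ differences determine the ranking, and they have at most $n^{2D}$
patterns. The product of the three counts is at most $n^{5D}$.
\end{proof}

The \emph{excerpt} $\omega(z,q)\in\{0,1\}^R$ of a context $z$ and query $q$
records two things. For each indexer, it lists the $k$ positions on the route,
in increasing order, with their states on entering that layer. For each
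recurrent layer, it lists $\nu_n$.

For a string $\omega\in\{0,1\}^R$, the \emph{replay} $g_\omega$ is the network
$g$ with the following changes at the query position only. Each indexer
chooses among its $k$ entries in $\omega$ and the query position itself. Each
recurrent layer takes $\nu_n$ from $\omega$. If $\omega$ is malformed, the
replay returns a fixed output. Thus a replay sees the context only through
its full layers.

\begin{lemma}[Excerpt Lemma]\label{lem:excerpt}
Let $z$ and $q$ be independent, and fix any rule that says which outputs win
on input $(z,q)$. Put $\alpha_\omega(z)=\Pr_q[g_\omega(z,q)\text{ wins}]$. If
$\Pr_z[\alpha_\omega(z)\ge\alpha]\le\beta$ for every $\omega$, then
\[
\Pr_{z,q}[g(z,q)\text{ wins}]\le2^\kappa\alpha+2^R\beta.
\]
\end{lemma}

\begin{proof}
The best $k$ positions of $[n+1]$ lie among the best $k$ positions of $[n]$
together with $n+1$. Induction on the layers therefore gives
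$g(z,q)=g_{\omega(z,q)}(z,q)$. Except with probability $2^R\beta$, the context
has $\alpha_\omega(z)<\alpha$ for all $\omega$. For a fixed context the route
determines the excerpt, so at most $2^\kappa$ excerpts occur. Sum
$\alpha_\omega(z)$ over them.
\end{proof}

\section{Proof of Theorem~\ref{thm:layer}: Softmax Weights Avoid Subspaces}

In this section $d$ is large in terms of $C$, and $o(1)$ refers to
$d\to\infty$, uniformly in the other parameters.

Let $\Xi\in\R^{n\times d}$ have rows $\xi_j$, and let $G=\Xi\Xi^\top/d$, so
that $G_{jj}=1$. Call the keys \emph{good} if $|G_{ij}|\le d^{-1/3}$ for all
$i\ne j$ and $\|\Xi\|_{\mathrm{op}}\le C_0\sqrt n$. By Hoeffding's inequality,
the first condition fails with probability at most $n^2e^{-d^{1/3}/2}$. Since
$n\ge d$, the second fails with probability at most $2e^{-n}$ for an absolute
constant $C_0\ge1$~\cite[Theorem~4.4.5]{ver}. So the keys are good with
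probability $1-o(1)$. We fix good keys from now on.

For $q\sim\mathcal N(0,I_d)$, put $s_j=\langle q,\xi_j\rangle/\sqrt d$ and
$\Phi(q)=(e^{s_j})_{j\in[n]}$. The vector $s$ is centered Gaussian with
covariance $G$. If $V$ has rows $v_j$, then
$\Att(q)=V^\top\Phi(q)/\|\Phi(q)\|_1$.

Call $q$ \emph{typical} if $\sum_je^{4s_j}\le2e^8n$. We have
$\E e^{4s_j}=e^8$ and
$\operatorname{Cov}(e^{4s_i},e^{4s_j})=e^{16}(e^{16G_{ij}}-1)$. By Chebyshev's
inequality, $q$ is typical with probability $1-O(d^{-1/3})$. By H\"older's
inequality, a typical $q$ has $\|\Phi(q)\|_1\le(2e^8)^{1/4}n\le9n$.

\begin{lemma}[Subspace Avoidance]\label{lem:avoid}
There are $\delta,\gamma\in(0,1]$, depending only on $C$, such that every
subspace $E\subseteq\R^n$ of dimension at most $n/2$ satisfies
\[
\Pr_q\big[q\text{ is typical and }\dist(\Phi(q),E)\le\delta\sqrt n\,\big]
\le e^{-\gamma d}.
\]
\end{lemma}

\begin{proof}
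\emph{The average distance is large.} The matrix $\Sigma=\E\,\Phi\Phi^\top$ has
entries $e^{1+G_{ij}}$. Let $b=\lceil3C\rceil+3$. All entrywise powers
$G^{\circ i}$ are positive semidefinite by the Schur product theorem, so
$\Sigma\succeq G^{\circ b}/b!$. The matrix $G^{\circ b}$ has unit diagonal, and
its absolute off-diagonal row sums are at most $nd^{-b/3}\le\frac12$. Hence
$\Sigma\succeq I/(2\,b!)$. Writing $\Pi$ for orthogonal projection and
$\lambda=1/(4\,b!)$, we get
\begin{equation}\label{eq:far}
\E\dist(\Phi(q),E)^2=\operatorname{tr}(\Pi_{E^\perp}\Sigma)\ge\lambda n.
\end{equation}
Set $\delta=\sqrt\lambda/4$ and $\gamma=(\delta^2/(6e^4C_0))^2$.

\emph{A large exceptional set would make it small.} Suppose the set $Q$ of
queries in the statement has measure greater than $e^{-\gamma d}$. By Gaussian
concentration, a $1$-Lipschitz function of $q$ deviates from its mean by at
least $a$, in a given direction, with probability at most $e^{-a^2/2}$. Apply
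this to $\dist(\cdot,Q)$. The lower tail shows that its mean is less than
$\sqrt{2\gamma d}$. The upper tail then shows that
$\dist(q',Q)<3\sqrt{\gamma d}$ with probability at least $1-e^{-\gamma d}$.

Take a typical $q'$ and a $q\in Q$ with $\|q-q'\|_2\le3\sqrt{\gamma d}$. Their
score vectors satisfy $\|s-s'\|_2\le3C_0\sqrt{\gamma n}$. For real $a,a'$,
\[
|e^a-e^{a'}|^2\le e^{2\max(a,a')}\min(1,|a-a'|)^2\le e^{2\max(a,a')}|a-a'|.
\]
Both queries are typical, so Cauchy--Schwarz gives
\[
\|\Phi(q)-\Phi(q')\|_2^2\le\sqrt{4e^8n}\cdot3C_0\sqrt{\gamma n}=\delta^2n.
\]
Thus $\dist(\Phi(q'),E)\le2\delta\sqrt n$ outside an event of probability
$o(1)$. Since $\E\|\Phi\|_2^4\le e^8n^2$, that event contributes $o(n)$ to the
expectation in~\eqref{eq:far}, again by Cauchy--Schwarz. The expectation is
therefore at most $\lambda n/4+o(n)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
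Put $\varepsilon=\delta e^{-3/2}/9$. Call head $i$ of an output $y$
\emph{close} if $q_i$ is typical and
$\|y_i-\Att(q_i)\|_2\le\varepsilon\sqrt{d/n}$. Say that $y$ wins if at least
$H/2$ of its heads are close.

\emph{A fixed replay rarely wins.} Fix $\omega$. There are no full layers, so
$g_\omega$ is a function of the query alone. Let $t=\lfloor n/(2H)\rfloor$ and
$T=tH\in[n/4,n/2]$. Then $\E_V\alpha_\omega^t$ is the probability that
$g_\omega$ wins on $t$ independent queries with the same $V$. List the head
vectors of these queries as $q^1,\dots,q^T$, and let $E_i$ be the span of
$\Phi(q^1),\dots,\Phi(q^{i-1})$. If $q^i$ is typical, call $i$ \emph{stale}
when $\dist(\Phi(q^i),E_i)\le\delta\sqrt n$ and \emph{fresh} otherwise. Winning
all $t$ times requires at least $T/4$ stale indices, or at least $T/4$ indices
that are fresh and close.

By Lemma~\ref{lem:avoid}, index $i$ is stale with probability at most
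$e^{-\gamma d}$ given the earlier head vectors. So the first event has
probability at most $2^Te^{-\gamma dT/4}$.

For the second event, fix all the queries. This fixes the predictions and the
fresh indices. The matrix $\Pi_{E_i}V$ determines
$\Att(q^1),\dots,\Att(q^{i-1})$ and is independent of $\Pi_{E_i^\perp}V$. Given
$\Pi_{E_i}V$, the vector $\Att(q^i)$ is Gaussian with covariance $\tau^2I_d$,
where for fresh $i$
\[
\tau=\frac{\dist(\Phi(q^i),E_i)}{\|\Phi(q^i)\|_1}\ge\frac{\delta}{9\sqrt n}.
\]
Its density is at most $(2\pi\tau^2)^{-d/2}$, and a ball of radius $a\sqrt d$
has volume at most $(2\pi e)^{d/2}a^d$. Take
$a=\varepsilon/\sqrt n\le e^{-3/2}\tau$. It follows that a fresh index is close
with conditional probability at most $e^{-d}$. So the second event has
probability at most $2^Te^{-dT/4}$.

For large $d$ we conclude that $\E_V\alpha_\omega^t\le2^{-\gamma dT/4}$.
Markov's inequality gives
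\[
\Pr_V\big[\alpha_\omega\ge2^{-\gamma Hd/8}\big]\le2^{-\gamma dT/8}
\le2^{-\gamma nd/32}.
\]
Suppose now that $\kappa\le cHd$ and $R\le cnd$, where $c\le\gamma/64$. By
Lemma~\ref{lem:excerpt}, $g$ wins with probability $o(1)$.

\emph{Small relative error usually implies a win.} Let $\bar s$ be the average
of the $s_j$. Then $\|\Phi(q)\|_1\ge ne^{\bar s}$ and
$\operatorname{Var}(s_j-\bar s)\le4$, so
\[
\E\|\Att(q)\|_2^2\le\frac d{n^2}\sum_j\E e^{2(s_j-\bar s)}\le\frac{e^8d}n.
\]
By Markov's inequality, except with probability $1/200+o(1)$, we have
$\|\Att(\mathbf q)\|_2^2\le200e^8Hd/n$ and at most $H/4$ heads are atypical.
Choose $c$ so that also $200e^8c^2\le\varepsilon^2/4$. On this event, relative
error at most $c$ leaves at most $H/4$ heads with error above
$\varepsilon\sqrt{d/n}$, so the output wins. Hence relative error at most $c$
has probability at most $1/200+o(1)<0.01$.
\end{proof}

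\section{Proof of Theorem~\ref{thm:hop}: One Hop per Full Layer}

Put $\eta=1/(8r)$. Since $p\ge36r$, we have $P^{\eta/4}\ge2$. The
\emph{density} of a set is its probability under the uniform distribution. By
appending layers that change no state, we may assume that $g$ has exactly
$r-1$ full layers.

\subsection{A Lower Bound on Every Grid}

\begin{lemma}[Interpolation on Trees]\label{lem:interp}
Let $X\subseteq\F^s$. Suppose that, for each $i$, points of $X$ that agree in
their first $i-1$ coordinates take at most $D_i$ values in coordinate $i$. Then
a uniformly random polynomial with degree less than $D_i$ in variable $i$, for
all $i$, has independent uniform values on $X$.
\end{lemma}

\begin{proof}
Fix $x\in X$. Let $A_i$ be the set of $i$-th coordinates, other than $x_i$, of
the points of $X$ that agree with $x$ before coordinate $i$. The polynomial
$y\mapsto\prod_i\prod_{a\in A_i}(y_i-a)$ obeys the degree bounds and is nonzero
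at $x$. It vanishes at every other point of $X$, as one sees at the first
coordinate where that point differs from $x$. So evaluation on $X$ is a
surjective linear map.
\end{proof}

A \emph{grid} is a set $U=U_1\times\dots\times U_r\subseteq\F^r$ with $|U_1|=N$
and $|U_j|=W$ for $j\ge2$.

\begin{lemma}[Grid Lemma]\label{lem:grid}
Fix a string $\omega$ and a grid $U$. The set $\mathcal G$ of contexts on which
$g_\omega$ is correct for all $u\in U$ has density less than $P^{-\eta N}$.
\end{lemma}

\begin{proof}
We first name the information available to the replay.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item Let $\sigma_j$ list the states of block $j$ on entering the full layers.
It has $(r-1)Bm_j$ bits, and by causality it depends only on $f_j,\dots,f_r$.
\item Let $s_j$ be the query state on entering full layer $j+1$, and let
$s_{r-1}$ be the final query state. The state $s_0$ depends only on $u$.
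\item Let $\mu_j$ be the accumulator of the query position in full layer $j$
after it has scanned blocks $r,\dots,j+1$. It has $B$ bits, and it depends only
on $s_{j-1}$ and $f_{j+1},\dots,f_r$.
\end{itemize}
The other layers of the replay do not consult the context. Therefore
\begin{equation}\label{eq:state}
s_j\text{ is a function of }(s_{j-1},\mu_j,\sigma_1,\dots,\sigma_j).
\end{equation}

Suppose that $\mathcal G$ has density at least $P^{-\eta N}$. For
$j=0,\dots,r-1$ we construct nonempty sets $Z_i\subseteq\mathcal F_i$ with
$|Z_i|\le K_i$ for $i\le j$, and a set
$Y_j\subseteq\mathcal F_{j+1}\times\dots\times\mathcal F_r$. Write
$Z_{\le j}=Z_1\times\dots\times Z_j$. Let $X_{j+1}$ be the set of arguments
$x_{j+1}$ that arise from $U\times Z_{\le j}$. Explicitly,
\begin{equation}\label{eq:X}
X_1=U_1,\qquad
X_{j+1}=\{(x,\varphi(x),v):x\in X_j,\ \varphi\in Z_j,\ v\in U_{j+1}\}.
\end{equation}
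Thus $|X_j|\le m_j$, and by Lemma~\ref{lem:interp} a random member of
$\mathcal F_j$ has independent uniform values on $X_j$. We maintain four
properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=2pt]
\item $Z_{\le j}\times Y_j\subseteq\mathcal G$.
\item For each element of $U\times Z_{\le j}$, the values
$s_j,\sigma_1,\dots,\sigma_j$ are constant over $Y_j$.
\item $Y_j$ has density at least $P^{-\eta m_{j+1}}$.
\item $|X_{j+1}|\ge(1-\frac j{2r})\,m_{j+1}$.
\end{enumerate}
For $j=0$, take $Y_0=\mathcal G$. Now let $1\le j\le r-1$, assume the
properties for $j-1$, and write $m=m_j$ and $K=K_j$.

\emph{Choosing $Z_j$.} Draw $\varphi_1,\dots,\varphi_K\in\mathcal F_j$
independently and uniformly, and let
\[
Y'=\{y:(\varphi_i,y)\in Y_{j-1}\text{ for all }i\in[K]\}.
\]
By Jensen's inequality and (iii), the expected density of $Y'$ is
$\E_y\Pr_\varphi[(\varphi,y)\in Y_{j-1}]^K\ge P^{-\eta mK}$.

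Call $(x,i)\in X_j\times[K]$ a \emph{repeat} if $\varphi_i(x)=\varphi_{i'}(x)$
for some $i'<i$. The values $\varphi_i(x)$ are independent and uniform. Reveal
them one at a time in order of $i$. Each is a repeat with conditional
probability at most $K/P$. For $t=\lceil mK/(2r)\rceil$, the probability of at
least $t$ repeats is therefore at most
\[
\binom{mK}{t}\Big(\frac KP\Big)^t\le\Big(\frac{2erK}P\Big)^t\le P^{-t/2}
\le P^{-2\eta mK},
\]
where we used $2erK\le n^2\le\sqrt P$. So some outcome has fewer than $t$
repeats and gives $Y'$ density at least
$P^{-\eta mK}-P^{-2\eta mK}\ge P^{-2\eta mK}\ge P^{-mK}$. Fix this outcome and
set $Z_j=\{\varphi_1,\dots,\varphi_K\}$. By~\eqref{eq:X},
\[
|X_{j+1}|\ge W\Big(K|X_j|-\frac{mK}{2r}\Big)\ge\Big(1-\frac j{2r}\Big)m_{j+1},
\]
which is (iv).

\emph{Choosing $Y_j$.} Since $Z_j\times Y'\subseteq Y_{j-1}$, the induction
hypothesis shows that, on $U\times Z_{\le j}\times Y'$, the state $s_{j-1}$ is
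determined by the element of $U\times Z_{\le j-1}$. In particular, it does not
depend on $f_j$. The number of such elements is at most
\[
NW^{r-1}K_1\cdots K_{j-1}=m_jW^{r-j}=mK.
\]
Label each $y\in Y'$ with the value of $\mu_j$ for every element of
$U\times Z_{\le j-1}$, and with the value of $\sigma_j$ for every
$f_j\in Z_j$. A label has at most $BmK+(r-1)BmK=rBmK$ bits. Let $Y_j$ be a
largest subset of $Y'$ with a common label. Property (i) is inherited, and (ii)
follows from the induction hypothesis and~\eqref{eq:state}. Since $W\ge16r$ and
$rB\le Wp/(16r)$, the density of $Y_j$ is at least
\[
P^{-mK}\,2^{-rBmK}\ge P^{-WmK/(16r)}\,P^{-WmK/(16r)}=P^{-\eta m_{j+1}}.
\]
This is (iii), and the construction is complete.

\emph{The contradiction.} Take $j=r-1$. For each element of
$U\times Z_{\le r-1}$, the output is the same for all $f_r\in Y_{r-1}$ by (ii),
and it equals $f_r(x_r)$ by (i). So all members of $Y_{r-1}$ agree on $X_r$. By
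Lemma~\ref{lem:interp} and (iv), the density of $Y_{r-1}$ is at most
$P^{-|X_r|}\le P^{-m_r/2}$. This contradicts (iii).
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
Let $M=W^{r-1}$ and $\alpha=P^{-\eta/(4M)}$. Say that an output wins if it is
correct. Fix $\omega$ and a context $f$ with $\alpha_\omega(f)\ge\alpha$. We
claim that $g_\omega$ is correct on all of a uniformly random grid with
probability at least $P^{-\eta N/2}$.

First let each of $U_2,\dots,U_r$ consist of $W$ independent uniform elements
of $\F$. Let $\theta$ be the fraction of $u_1\in\F$ for which $g_\omega$ is
correct on all of $\{u_1\}\times U_2\times\dots\times U_r$. Replacing one
coordinate by $W$ independent copies raises the success probability, given
everything else, to the power $W$. Applying Jensen's inequality $r-1$ times
therefore gives $\E\theta\ge\alpha^M=P^{-\eta/4}$.

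Now condition on each $U_j$ having distinct elements. This lowers $\E\theta$ by
at most $(r-1)W^2/P$. A uniform $N$-element set $U_1$ consists only of
successful values with probability at least $\max(0,\theta-N/P)^N$. This is
convex in $\theta$, and $(r-1)W^2+N\le n^3\le\sqrt P$. So the whole grid is
correct with probability at least
\[
\big(P^{-\eta/4}-P^{-1/2}\big)^N\ge P^{-\eta N/2},
\]
as claimed.

By Lemma~\ref{lem:grid}, the replay is correct on all of a random grid, for a
random context, with probability less than $P^{-\eta N}$. Hence
$\Pr_f[\alpha_\omega(f)\ge\alpha]\le P^{-\eta N/2}$. Apply
Lemma~\ref{lem:excerpt} with $\alpha=2^{-p/(32rM)}$ and $\beta=2^{-Np/(16r)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hop}]
Recall that $N=\Theta(n/W^{(r-1)(r+2)/2})$.

(a) Take $W=\Theta(n^{\varepsilon/(2r^2)})$, so the condition on $B$ holds for
large $n$. We have $\kappa\le n^{\beta-\varepsilon}\log n$, whereas
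$p/W^{r-1}=\Omega(n^{\beta-\varepsilon/2})$. Also
$R=O(n^{1-\varepsilon}Wp)=o(Np)$, because
$W^{r(r+1)/2}=O(n^{\varepsilon/2})$.

(b) Take $W=\Theta(\log^cn)$ with $W\ge16r^2\log^cn$, and
$p=\Theta(\log^{cr+2}n)$. We have $\kappa\le5\log^{c+1}n$, whereas
$p/W^{r-1}=\Theta(\log^{c+2}n)$. Also $R=O(kp\log^{2c}n)=o(Np)$, because
$2+(r-1)(r+2)/2<r^2+2$.

(c) Here $\kappa=R=0$. The bound of Theorem~\ref{thm:hop} is at most
$2^{-1/n}+P^{-4}<1$, so a correct network has $B>Wp/(16r^2)$. Since
$m_r=W^{r(r+1)/2}$, we have $p\ge6\log m_r\ge18r^2$. Hence
$B>W\ge(n/2)^{2/(r(r+1))}$. The last sentence of (c) follows because any
$W\ge\polylog n$ with a large enough exponent exceeds both $B$ and $64r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bool}: Extrapolating from a Thinned Cache}

A \emph{cell} is a pair $(\ell,j)\in[L]\times[n]$. Its \emph{content} is the
state of position $j$ on entering layer $\ell$. For a set $\mathcal C$ of cells,
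let $g_{\mathcal C}$ be the network $g$ with one change. In layer $\ell$, the
query position selects only among itself and the positions $j$ with
$(\ell,j)\in\mathcal C$. If there are fewer than $k$ candidates, it takes them
all, and we extend $\psi$ to such sets arbitrarily. The context states are
unchanged. The output of $g_{\mathcal C}$ depends only on the query,
$\mathcal C$, and the contents of $\mathcal C$.

\begin{lemma}[Top-$k$ Extrapolation Lemma]\label{lem:extra}
Fix a Boolean Sparse Transformer, a context $z$, a distribution of queries $u$,
and a target $b(u)\in\{0,1\}$. Let $\mathcal C_x$ omit each cell independently
with probability $x$, and put
\[
F(x)=\E_{u,\mathcal C_x}(-1)^{g_{\mathcal C_x}(z,u)+b(u)}.
\]
Let $\delta,\varepsilon\in(0,1]$. If $|F(x)|\le\varepsilon$ for all
$x\in[1-\delta,1]$, then
\[
|F(0)|\le(4/\delta)^{L\Hi k}\,\varepsilon^{\delta/(2\pi)}.
\]
\end{lemma}

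\begin{proof}
Write $t=L\Hi k$ and $s=1-\delta/2$.

\emph{A bound in the disc.} For fixed $u$, a decision tree computes
$g_{\mathcal C}(z,u)$ by asking which cells lie in $\mathcal C$. It treats the
indexers one at a time, layer by layer. For each, it goes down the ranking,
asks about any cell not asked about before, and stops once it has $k$
candidates or has exhausted the ranking. Every path has at most $t$ positive
answers. If leaf $\lambda$ has $a_\lambda$ positive and $b_\lambda$ negative
answers, then the expectation over $\mathcal C_x$ is
$\sum_\lambda\pm(1-x)^{a_\lambda}x^{b_\lambda}$. So $F$ is a polynomial. For
complex $x$ with $|x|\le s$,
\[
\sum_\lambda|1-x|^{a_\lambda}|x|^{b_\lambda}
\le\Big(\frac2{1-s}\Big)^t\sum_\lambda(1-s)^{a_\lambda}s^{b_\lambda}
=\Big(\frac4\delta\Big)^t,
\]
because the last sum is the total probability of the leaves under
$\mathcal C_s$. Averaging over $u$ gives $|F(x)|\le(4/\delta)^t$ for $|x|\le s$.

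\emph{The maximum principle.} Define
\[
\Psi(w)=\Big(\frac\delta4\Big)^tF\Big(s\cdot\frac{w^2+s}{1+sw^2}\Big).
\]
This function is analytic near the closed unit disc, and $|\Psi|\le1$ on that
disc. For real $w\in[-1,1]$, the argument of $F$ lies in
$[s^2,s]\subseteq[1-\delta,1]$, so $|\Psi(w)|\le\varepsilon$.

On the upper half-disc, $v(w)=1-\frac2\pi\arg\frac{1+w}{1-w}$ is bounded and
harmonic. Away from $\pm1$, its boundary value is $1$ on the diameter and $0$
on the arc. The function $\ln|\Psi|-v\ln\varepsilon$ is subharmonic (or
identically $-\infty$), bounded above, and at most $0$ on the boundary except
at two points. By the extended maximum principle, $|\Psi|\le\varepsilon^v$ on
the half-disc. Finally, $\Psi(i\sqrt s)=(\delta/4)^tF(0)$ and
\[
v(i\sqrt s)=\frac4\pi\big(\arctan1-\arctan\sqrt s\big)
\ge\frac2\pi(1-\sqrt s)\ge\frac\delta{2\pi}.\qedhere
\]
\end{proof}

\begin{lemma}[Correlation with a Fixed Predictor]\label{lem:corr}
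For every function $b:\F\to\{0,1\}$,
\[
\Pr_f\Big[\big|\E_u(-1)^{b(u)+\Bit(f,u)}\big|\ge P^{-1/12}\Big]\le P^{-n/12}.
\]
\end{lemma}

\begin{proof}
Recall that $n\ge64$ is a power of two. The $n$-th moment of the correlation is
at most $\E_{u_1,\dots,u_n}\big|\E_f\prod_i(-1)^{\Bit(f,u_i)}\big|$. The values
of $f$ at up to $n$ distinct points are independent and uniform, and
$\E_f(-1)^{\Bit(f,u)}=1/P$. If fewer than $n/4$ of the $u_i$ repeat an earlier
one, then at least $n/2$ points occur exactly once, and the inner term is at
most $P^{-n/2}$. The other case has probability at most
$2^n(n/P)^{n/4}\le P^{-13n/72}$, since $16n\le n^{5/3}\le P^{5/18}$. So the
moment is at most $2P^{-13n/72}\le P^{-n/6}$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bool}]
Let $s_0=n/(24\rho)$. A set of at most $s_0$ cells, with its contents, can be
written in $\lfloor s_0\rfloor$ slots of at most $\rho p$ bits each. So there
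are at most $P^{n/24}$ such descriptions, and each fixes the function
$u\mapsto g_{\mathcal C}(f,u)$. By Lemma~\ref{lem:corr} and a union bound,
except for a $P^{-n/24}$ fraction of contexts, every $g_{\mathcal C}$ with
$|\mathcal C|\le s_0$ has absolute correlation at most $P^{-1/12}$ with
$\Bit(f,\cdot)$. Fix such a context, and define $F$ with this target.

Put $\delta=1/(144L\rho)$ and $\mu=\min\{p,n/\rho\}$. For $x\in[1-\delta,1]$,
we have $\E|\mathcal C_x|\le\delta nL=s_0/6$. The Chernoff bound then gives
$\Pr[|\mathcal C_x|\ge s_0]\le2^{-s_0}$. Hence
\[
|F(x)|\le P^{-1/12}+2^{-s_0}\le2^{1-\mu/24}.
\]
Apply Lemma~\ref{lem:extra} with $\varepsilon=\min\{1,2^{1-\mu/24}\}$. For
$c=1/(144\cdot48\pi)$ it gives
\[
|F(0)|\le2\,(576L\rho)^{L\Hi k}\,2^{-c\mu/(L\rho)}.
\]
The accuracy of $g$ on this context is $(1+F(0))/2$. The excluded contexts add
at most $P^{-n/24}\le2^{-c\mu/(L\rho)}$. So the theorem holds with $C=1152$.
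\end{proof}

\section{Discussion and Open Problems}

On vector-valued tokens, a causal sparse network gains from depth only as much
as it gains from reading and routing more. Three questions remain.
\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{Short queries with unrestricted indexers.}
Is $Lk\ge n^{\Omega(1)}$ necessary at every depth for some task that full
attention solves at polylogarithmic width? Our method cannot show this, because
$\kappa$ never exceeds the number of bits in the query. Known lower bounds for
explicit static data structures stop at the same point.
\item \textbf{A hierarchy for random softmax networks.}
Theorem~\ref{thm:hop} uses arithmetic in a finite field. Does approximating $r$
random softmax layers also require $r$ full layers?
\item \textbf{Sharper parameters.}
Theorem~\ref{thm:bool} constrains $L^2k$, whereas Theorem~\ref{thm:layer}
constrains $Lk$. Is the extra factor necessary? Can the exponent
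$\Omega(1/r^2)$ in Corollary~\ref{cor:hop}(c) be raised to $\Omega(1/r)$ for
another task?
\end{enumerate}

\appendix
\section{Proofs of Upper Bounds}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Every context position keeps its coefficient. Before layer $j$, the query
position holds $u$ and $a_1,\dots,a_{j-1}$. These are $O(r)=O(\log n)$ field
elements.

\emph{Part (a).} All degree bounds are powers of two. Writing exponents in
binary identifies the monomials of $f_j$ with the strings $e\in\{0,1\}^b$, where
$b=\log m_j$. At $x_j$, monomial $e$ is congruent modulo $P$ to
$y^e=\prod_iy_i^{e_i}$. Here each $y_i\in\{1,\dots,P\}$ represents a coordinate
of $x_j$ raised to a power of two. With coefficients $c_e\in\{0,\dots,P-1\}$,
define the integers
\[
S=\sum_ec_ey^e,\qquad Z=\sum_ey^e=\prod_i(1+y_i).
\]
Then $a_j=S\bmod P$ and $0\le S\le PZ$.

Give token $e$ of block $j$ the key $(e,0)$ and the value $c_e$. Give all other
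tokens the key $(0,\dots,0,1)$ and the value $0$. Use the attention query
$(\ln y_1,\dots,\ln y_b,-\Gamma)$, where $\Gamma=\ln(8(n+1)P)$. The softmax
output is $S/(Z+\theta)$ with $0\le\theta\le1/(8P)$. The query position knows
$Z$, and $Z$ times the output is within $P\theta\le1/8$ of $S$. All numbers
involved are at most $2^{O(p\log n)}$ and the denominator is at least $1$. So
$O(p\log n)$ bits of precision keep the total error below $1/2$. Rounding
recovers $S$, and hence $a_j$.

\emph{Part (b).} Since $S\le2^{O(p\log n)}$, it is determined by its residues
modulo the first $O(p\log n)$ primes. Each of these primes has $O(\log p)$ bits,
because $p\ge\log n$. Use one head per prime, built as in (a) with $c_e$ and
$y_i$ reduced modulo that prime. Each head needs $O(\log n\log p)$ bits of
precision. The position-wise map recovers $S$ by the Chinese Remainder Theorem.
\end{proof}

\begin{proof}[Tightness of Corollary~\ref{cor:layer}(a)]
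Let $Lk\ge n$. Each context position stores its key and its value, with the
coordinates of the value clipped to $[-n,n]$ and rounded to multiples of
$n^{-2}$. This takes $B=O(d\log n)$ bits. Scores that depend only on position
select $L$ sets of size $k$ covering $[n]$. The query position accumulates the
numerators and denominators of its $H$ heads, counting each token once. With
probability $1-o(1)$, nothing is clipped and every head output has norm at least
$\frac12\sqrt{d/n}$. The second fact holds because a vector of softmax weights
has Euclidean norm at least $n^{-1/2}$. Each output coordinate then has error at
most $n^{-2}$, so the relative error is $o(1)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{as} J.~Alman and Z.~Song. Fast attention requires bounded entries.
NeurIPS, 2023.
\bibitem{bek} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems
on $[0,1]$. \emph{Proc.\ London Math.\ Soc.} 79, 1999.
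\bibitem{stream} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova, and
B.~Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.
\bibitem{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of
multi-layer Transformer. arXiv:2412.02975.
\bibitem{dsa} DeepSeek-AI. DeepSeek-V3.2: Pushing the frontier of open large
language models. Technical report, 2025.
\bibitem{ding} Y.~Ding. Average-case lower bounds for sparse-attention LLMs
(or: why open-source LLMs are falling behind?). arXiv:2611.39147.
\bibitem{eym} Y.~Eitan, G.~Yehudai, and H.~Maron. Improving the expressive power
of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250.
\bibitem{ho} T.~Haris and K.~Onak. Compression barriers for autoregressive
Transformers. arXiv:2502.15955.
\bibitem{hav} L.~Haverbeck, C.~Amo Alonso, A.~F.~Posada-Moreno, S.~Trimpe, and
M.~Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
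\bibitem{larsen} K.~G.~Larsen. Higher cell probe lower bounds for evaluating
polynomials. FOCS, 2012.
\bibitem{lwy} K.~G.~Larsen, O.~Weinstein, and H.~Yu. Crossing the logarithmic
barrier for dynamic Boolean data structure lower bounds. STOC, 2018.
\bibitem{milt} P.~B.~Miltersen. On the cell probe complexity of polynomial
evaluation. \emph{Theoret.\ Comput.\ Sci.} 143, 1995.
\bibitem{mnsw} P.~B.~Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data
structures and asymmetric communication complexity.
\emph{J.~Comput.\ Syst.\ Sci.} 57, 1998.
\bibitem{ms} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy
population recovery. FOCS, 2013.
\bibitem{ptw} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near
neighbor search via metric expansion. FOCS, 2010.
\bibitem{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{vw} E.~Viola and A.~Wigderson. One-way multiparty communication lower
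bound for pointer jumping with applications. \emph{Combinatorica} 29, 2009.
\bibitem{wy} Y.~Wang and Y.~Yin. Certificates in data structures.
arXiv:1404.5743.
\bibitem{weller} O.~Weller, M.~Boratko, I.~Naim, and J.~Lee. On the theoretical
limitations of embedding-based retrieval. arXiv:2508.21038.
\bibitem{ye} X.~Ye, X.~He, C.~Liao, C.~Wu, and P.~Lu. A provable expressiveness
hierarchy in hybrid linear-full attention. arXiv:2602.01763.
\bibitem{yin} Y.~Yin. Cell-probe proofs. \emph{ACM Trans.\ Comput.\ Theory} 2,
2010.
\end{thebibliography}

\end{document}
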